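\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{One-Step Safe Active Learning with Mat\'ern Gaussian Processes\\ Is Asymptotically Equivalent to Random Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data for a Gaussian process time-series model are often collected by applying, at each step, the safe input of largest predictive variance. This is meant to improve on drawing a safe input at random. We prove that, to leading order, it does not. We assume a Mat\'ern kernel of any smoothness $\nu$, Lipschitz dynamics on a compact state space that are ergodic and smoothing under random excitation, and a regular safe set that is known or consistently estimated. The greedy design then converges to the stationary density $\pi$ of uniformly random safe excitation. After $n$ steps in dimension $d$, both rules have predictive variance $c\,(n\pi(x))^{-2\nu/(2\nu+d)}$, in the sense of convergence in measure, and the same information gain, including leading constants. The greedy rule asymptotically attains the maximum information gain on the safe set exactly when $\pi$ is uniform. For an actuator with asymmetric rate limits, it needs more samples than a fixed safe randomized policy by a factor exponential in the inverse rate limit. The results concern one measurement per decision.
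\end{abstract}

\section{Introduction}

Active learning uses a model's uncertainty to decide what to measure next. For Gaussian process (GP) regression, the standard choice is the point of largest predictive variance. When any point can be queried at any time, this choice obtains at least a fraction $1-1/e$ of the maximum information gain \cite{srinivas}.

For time-series models, only part of the next query can be chosen. The rest is a state left behind by earlier inputs, and that state determines which inputs are safe. Zimmer, Meister and Nguyen-Tuong \cite{zimmer} proposed maximizing predictive uncertainty over the safe continuations of the current trajectory, and evaluated this against random selection under the same safety constraint. Their variance bound was first stated for arbitrary trajectories. The 2024 correction restricts it to trajectories that share their start points with those of the algorithm. This leaves two questions open. Where does the algorithm spend its samples? And does it learn faster than the random baseline?

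In this paper we answer both questions asymptotically for the one-step form of the algorithm with Mat\'ern kernels. The dynamics must be Lipschitz on a compact state space, and ergodic and smoothing under random excitation. The safe set must be regular and either known or consistently estimated. Section~\ref{sec:setting} makes these conditions precise. Our contributions are the following.
\begin{itemize}
\item We show that the greedy design has the same limit as uniformly random safe excitation. The limit does not depend on the smoothness, length scales or noise level of the GP.
\item We obtain the exact leading terms of the predictive variance (in measure) and of the information gain. They coincide for the two rules.
\item We show that the probabilistic safety constraint of \cite{zimmer} is consistent, provided the safety GP is correctly specified, backup inputs are known, and the safe inputs at each state form a connected set.
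\item We give a model with one lag in which a simple safe policy is exponentially more sample-efficient than the greedy rule.
\end{itemize}
The experiments in \cite{zimmer} use five-point ramps, a Gaussian kernel and finite budgets. Our theorems do not cover that configuration and do not contradict those experiments.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:theory} states the results, and Section~\ref{sec:eval} applies them to a rate-limited actuator. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Safe variance maximization was studied for static measurements in \cite{schreiter} and for trajectories in \cite{zimmer}. Greedy excitation of GP dynamics models also appears in \cite{jain,buisson,nguyen}. In \cite{buisson}, the authors point out that the static $1-1/e$ guarantee does not carry over, and find that the greedy rule explores poorly. In \cite{nguyen}, active rules generally beat uniformly random inputs at finite budgets, by varying margins. Global exploration guarantees are available for methods that plan over a horizon \cite{sukhija,prajapat}. We know of no earlier result that identifies the limiting design of the greedy rule for a nonparametric dynamical model with continuous inputs.

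For static parametric models, greedy variance maximization converges to a D-optimal design \cite{wynn,pronzato}. Offline D-optimal design for nonlinear finite impulse response models is treated in \cite{decock}. The closest analogue of our result is discrete. With finitely many states and inputs and independent, identical priors, the greedy rule picks the least tried input. It then acts like a rotor walk, which reproduces the occupation frequencies of a random walk \cite{holroyd}. That argument counts visits to each state. It is unavailable here, since states need not recur and the variances at different points are coupled. The exponential slowness of random exploration against a drift is classical \cite{whitehead}.

The relation between design density and GP variance is familiar from equivalent kernels \cite{silverman,sollich} and eigenvalue asymptotics \cite{widom}. We prove the version needed for adaptive designs. Our proofs also borrow symmetrization by concavity from design theory \cite{kiefer}, information-gain counting \cite{srinivas}, and the decomposition of a kernel into finite-range pieces \cite{hainzl}.

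\section{One-Step Safe Active Learning for Time Series}\label{sec:setting}

At time $t$ the system is in an observed state $s_t$ belonging to a compact set $\St\subset\R^p$. The learner applies an input $u_t\in\Pi=[0,1]^q$ and measures an unknown function $f$ at $x_t=(s_t,u_t)\in X=\St\times\Pi$. Here $p,q\ge1$ and $d=p+q$. The state evolves as
\[
s_{t+1}=F(x_t,w_t).
\]
The disturbances $w_t$ are identically distributed, independent of the past, and may be absent. The maps $F(\cdot,w):X\to\St$ are Lipschitz, uniformly in $w$. The learner need not know $F$. We write $|\cdot|$ for Lebesgue volume and
\[
\xi_n=\frac1n\sum_{t\le n}\delta_{x_t}
\]
for the \emph{design}. Integrals are abbreviated as $\xi_n(G)=\int G\,d\xi_n$.

\subsection{The Gaussian Process Model}

The model has noise variance $\sigma^2>0$ and a Mat\'ern kernel
\[
k(x,x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}\,\hat k(\omega)\,d\omega,\qquad \hat k(\omega)=a\,(1+|\Lambda\omega|^2)^{-\kappa},\qquad \kappa=\nu+\frac d2,
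\]
with $a,\nu>0$ and $\Lambda$ symmetric positive definite. Let $\sigma_n^2(x)$ be the posterior variance of $f(x)$ after $n$ steps. The information gain is $I_n=\frac12\log\det(I+\sigma^{-2}K_n)$, where $K_n$ is the kernel matrix. Both depend only on $x_1,\dots,x_n$. We set
\[
\beta=\frac{2\nu}{2\nu+d},\qquad h_n=n^{-1/(2\nu+d)},\qquad c_k=(2\pi)^{-d}\int\frac{d\omega}{|\Lambda\omega|^{2\kappa}/a+\sigma^{-2}}.
\]
Thus $h_n^{-2\nu}=n^\beta$ and $h_n^{-d}=n^{1-\beta}$. The length $h_n$ is the scale that $n$ noisy samples can resolve.

\subsection{The Safety Condition}

A continuous function $g:X\to\R$ defines the safe set $S=\{g>0\}$ and the safe inputs $A(s)=\{u\in\Pi:g(s,u)>0\}$. Let $P$ be the transition kernel of \emph{random excitation}: from $x$, move to $s'=F(x,w)$ and draw $u'$ uniformly from $A(s')$. We assume:
\begin{itemize}
\item[(A1)] For every $s\in\St$, the set $A(s)$ is nonempty and $\{u:g(s,u)=0\}$ has volume zero.
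\item[(A2)] $P$ has a unique invariant probability measure $\pi$. For some $L$, the law $P^L(x,\cdot)$ has a Lebesgue density that depends continuously on $x$ in $L^1$.
\end{itemize}
Since $\pi=\pi P^L$, it has a density, which we write as $\pi(x)$.

\begin{example}[NX and NARX models]\label{ex:nx}
In the nonlinear exogenous (NX) model of \cite{zimmer}, $s_t=(u_{t-1},\dots,u_{t-d_2+1})$ and $F$ is a shift. Under (A1), the uniform density on $A(s)$ is $L^1$-continuous in $s$. After $d_2$ steps all coordinates have been drawn anew, so the second part of (A2) holds. Uniqueness holds, for instance, if some nonempty open set of inputs is safe in every state, by Doeblin's condition. The second part of (A2) holds in the same way for NARX models, whose state also contains past outputs $f(x_t)+w_t$, if $f$ is Lipschitz, $w_t$ has a density, and outputs stay in a compact interval.
\end{example}

The learner may not know $S$. At time $t$ it uses a set $A_t\subset\Pi$ of positive volume, computed from $s_t$ and the past. We call a run \emph{consistent} if:
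\begin{itemize}
\item[(C)] For each $\theta>0$, we have $\{u:g(s_t,u)\ge\theta\}\subset A_t$ for all large $t$. Moreover, $\liminf_t g(x_t)\ge0$.
\end{itemize}

\subsection{The Algorithms}

We compare two rules. Finitely many initial steps may be arbitrary.
\begin{itemize}
\item The \emph{greedy rule} measurably selects $u_t$ in the closure of $A_t$ such that
\begin{equation}\label{eq:greedy}
\sigma_{t-1}^2(s_t,u_t)\ge(1-\eps_t)\sup_{u\in A_t}\sigma_{t-1}^2(s_t,u),\qquad \eps_t\to0 .
\end{equation}
\item The \emph{random rule} draws $u_t$ uniformly from $A_t$.
\end{itemize}
For a known safe set, $A_t=A(s_t)$, both rules satisfy (C). They are the algorithm and the baseline of \cite{zimmer} for sections of one point, where the determinant, trace and eigenvalue criteria coincide.

\section{Theoretical Results}\label{sec:theory}

We first verify (C) for a learned safe set. We then identify the limiting design and deduce the learning curves.

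\subsection{Safe Exploration}

Suppose $g$ is modeled by a second GP, with posterior mean $m^g_t$ and standard deviation $\sigma^g_t$. Fix $\alpha\in(0,1)$ and put $l_t=m^g_t-\Phi^{-1}(1-\alpha)\,\sigma^g_t$, where $\Phi$ is the standard normal distribution function. The constraint of \cite{zimmer}, that a point be safe with probability above $1-\alpha$, reads $l_t>0$. To keep the problem feasible we add a fixed backup set $S_0$, open in $X$, that offers an input in every state:
\begin{equation}\label{eq:cert}
A_t=\{u\in\Pi:\ l_{t-1}(s_t,u)>0\ \text{ or }\ (s_t,u)\in S_0\}.
\end{equation}

\begin{theorem}\label{thm:safe}
Let $g$ be drawn from its GP prior, with continuous paths and independently of $s_1$ and $(w_t)$. Let it be observed at each $x_t$ with the independent Gaussian noise assumed by the model. Run either rule with \eqref{eq:cert}. Then (C) holds almost surely on the event that $S_0\subset S$ and every $A(s)$ is connected.
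\end{theorem}

The results below then apply conditionally on any such $g$ that satisfies (A1) and (A2).

\subsection{The Limiting Design}

Weak convergence of $\xi_n$ would not determine the variance, which depends on the design at scale $h_n$. We therefore use test functions that may vary at that scale. A sequence $(G_n)$ of Borel functions is \emph{fine} if it is uniformly bounded and
\[
\lim_{\eps\to0}\ \limsup_{n\to\infty}\ \sup_{|x-x'|\le\eps h_n}|G_n(x)-G_n(x')|=0 .
\]
All almost sure statements hold simultaneously for all fine sequences.

The next two lemmas concern the greedy rule under (A1) and (A2), and hold almost surely on (C). The first says that samples do not pile up on small sets.

\begin{lemma}\label{lem:spread}
Let $\Theta(\eta)=\limsup_n\sup_E\xi_n(E)$, where $E$ ranges over the sets whose $h_n$-neighborhood has volume at most $\eta$. Then $\Theta(\eta)\to0$ as $\eta\to0$.
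\end{lemma}

The second says that the design is invariant under shifts of the input within the safe set. Let $S^\circ=\{(s,u)\in S:u\in(0,1)^q\}$.

\begin{lemma}\label{lem:swap}
Let $e\in\{0\}\times\R^q$, and let $K$ be compact with $K\subset S^\circ$ and $K+e\subset S^\circ$. If $(G_n)$ is fine on $\St\times\R^q$ and vanishes outside $K$, then
\[
\xi_n(G_n)-\xi_n\big(G_n(\cdot-e)\big)\to0 .
\]
\end{lemma}

The idea is to compare the samples in a small cube with those in its translate. By concavity, averaging the two sets of samples increases their information gain, and the increase is large unless they are alike. But whenever the greedy rule sampled in one cube, it had rejected the matching point in the other. Since variance is convex in the design, this shows that the averaged samples cannot gain information faster than the actual ones. The two cubes must therefore be sampled alike.

\begin{theorem}\label{thm:design}
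Assume (A1) and (A2), and run the greedy rule with a Mat\'ern kernel or the random rule. Almost surely on (C),
\begin{equation}\label{eq:fine}
\xi_n(G_n)-\pi(G_n)\to0\qquad\text{for every fine sequence }(G_n).
\end{equation}
In particular, $\xi_n$ converges weakly to $\pi$.
\end{theorem}

The limit is determined by the dynamics and the safe set alone. It does not depend on the GP that selected the inputs, or on how ties are broken.

\subsection{Predictive Variance and Information Gain}

Let $\gamma_n$ be the supremum of the information gain over all choices of $n$ points in $S$, ignoring the dynamics.

\begin{theorem}\label{thm:var}
Under the assumptions of Theorem~\ref{thm:design}, the following hold for both rules, almost surely on (C).
\begin{enumerate}
\item[(i)] $n^\beta\sigma_n^2(x)\to c_k\,\pi(x)^{-\beta}$ in Lebesgue measure on $X$, with limit $+\infty$ where $\pi(x)=0$.
\item[(ii)] $\displaystyle \frac{I_n}{n^{1-\beta}}\to\frac{c_k}{2\sigma^2(1-\beta)}\int\pi(x)^{1-\beta}dx$.
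\item[(iii)] $I_n/\gamma_n\to|S|^{-\beta}\int\pi(x)^{1-\beta}dx$. This limit equals $1$ if and only if $\pi$ is uniform on $S$.
\end{enumerate}
\end{theorem}

Hence the greedy rule attains $\gamma_n$ asymptotically precisely when random excitation already does. An NX model without constraints is such a case. When constraints or dynamics bias random excitation, the greedy rule has the same bias.

\section{Evaluation on a Rate-Limited Actuator}\label{sec:eval}

Consider the NX model $x_t=(u_{t-1},u_t)\in[0,1]^2$ for an actuator that may be lowered twice as fast as it is raised. For $0<r\le1/3$, the known safe set is
\[
S=\{(s,u)\in[0,1]^2:\ -2r<u-s<r\}.
\]
About $1/r$ safe steps suffice to cross the input range.

\begin{theorem}\label{thm:gap}
For this system there is a stationary randomized policy, which never leaves $S$ and does not depend on the kernel, with the following property. Let $\tilde\sigma_n^2$ and $\tilde I_n$ be its variance and information gain, and $\sigma_n^2$ and $I_n$ those of the greedy rule, for any Mat\'ern kernel. Almost surely, $\sigma_n^2/\tilde\sigma_n^2$ converges in measure on $S$ to $R^\beta$, where
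\[
R(s,u)\ge\frac{r}{2400}\,e^{s/r}.
\]
Moreover, $\lim_n I_n/\tilde I_n\le C_\beta\,r^\beta$, with $C_\beta$ depending only on $\beta$.
\end{theorem}

Since variances decay as $n^{-\beta}$, the factor $R(x)$ is the asymptotic ratio of the sample sizes needed for equal variance at $x$. For $r=1/100$ it exceeds $10^{16}$ on the half of the safe set where $s\ge1/2$. The second statement shows that no analogue of the $1-1/e$ guarantee holds, even against policies that obey the same dynamics and constraints. Both limits are taken at fixed $r$, and we do not bound how large $n$ must be.

\section{Conclusions}

Under (A1), (A2) and (C), one-step variance maximization with a Mat\'ern GP has the same limiting design and leading-order learning curves as random safe excitation. Any advantage in the quantities of Theorem~\ref{thm:var} is of lower order. Large asymptotic gains are possible, as Theorem~\ref{thm:gap} shows, through policies that account for which states will be visited next. The limiting designs for longer trajectory sections and for the Gaussian kernel are not determined here.

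\section{Appendix}

Dividing $k$ by $\sigma^2$, we assume $\sigma=1$. The target function plays no role below, and $f$ denotes a generic function. A \emph{cell} is a half-open dyadic cube. Constants $c,C$ may change from line to line.

\subsection{Preliminaries}

Consider a continuous kernel with reproducing kernel Hilbert space $H$, and a finite measure $\mu$ of compact support. Define an operator $M_\mu$ on $H$ by $\langle f,M_\mu f\rangle=\|f\|^2+\int f^2d\mu$, and set
\[
\Gamma(\mu)=\log\det M_\mu,\qquad v_\mu(x)=\langle k(x,\cdot),M_\mu^{-1}k(x,\cdot)\rangle=\sup_{f\ne0}\frac{f(x)^2}{\|f\|^2+\int f^2d\mu}.
\]
Then $\sigma_n^2=v_{n\xi_n}$ and $I_n=\frac12\Gamma(n\xi_n)$. Write $k'\preceq k$ if $k-k'$ is positive semidefinite. Standard properties of the inverse and the log-determinant give:
\begin{itemize}
\item $v_\mu(x)$ is decreasing and convex in $\mu$, and increasing in the kernel.
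\item $\Gamma$ is concave in $\mu$. It is increasing and subadditive both in $\mu$ and in the kernel.
\item $\Gamma(\mu+c\delta_x)-\Gamma(\mu)=\log(1+c\,v_\mu(x))$.
\item $\frac{d}{d\tau}\Gamma(\tau\mu)=\int v_{\tau\mu}\,d\mu$ and $\int v_\mu\,d\mu\le\Gamma(\mu)$.
\end{itemize}
For the Mat\'ern kernel, $H$ is the Sobolev space $H^\kappa(\R^d)$. For $\psi\in C_c^\infty$ and $\ell\le1$,
\begin{equation}\label{eq:bumps}
\Big\|\sum_{i\in\mathbb Z^d}c_i\,\psi(\cdot/\ell-i)\Big\|^2\le C\ell^{-2\nu}\sum_ic_i^2 .
\end{equation}
To see this, rescale to $\ell=1$ and bound the norm by that of $H^{\lceil\kappa\rceil}$, which is local. Testing $v_\mu$ with one bump gives, for the open cube $Q$ of side $\ell$ centered at $x$,
\begin{equation}\label{eq:lower}
v_\mu(x)\ge\big(C_0\ell^{-2\nu}+\mu(Q)\big)^{-1}.
\end{equation}

\begin{lemma}\label{lem:count}
(a) If $\mu$ has mass $N$ and is supported in a fixed bounded set, then $\Gamma(\mu)\le CN^{1-\beta}$.

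(b) Fix $c_0>0$. Let $r\le1$ be dyadic, and suppose $E$ meets at most $D(r/\ell)^{q/2}$ cells of side $\ell$ for every dyadic $\ell\in[r,1]$. Then, for any sequence $(x_t)$,
\[
\#\{t:\ x_t\in E,\ \sigma^2_{t-1}(x_t)>c_0r^{2\nu}\}\le CDr^{-2\nu}.
\]
In particular, $\sigma_{t-1}^2(x_t)\to0$ for every sequence in $X$.
\end{lemma}

\begin{proof}
Take a compactly supported orthonormal wavelet basis $(\psi_j)$ of regularity above $\kappa$, with dyadic scales $\ell_j\le1$. Then $\|f\|^2$ is equivalent to $\sum_j\ell_j^{-2\kappa}\langle f,\psi_j\rangle_{L^2}^2$ \cite{meyer}. Hence $k\preceq C\sum_je_j\otimes e_j$ with $e_j=\ell_j^\kappa\psi_j$, and $\sum_{j:\ell_j=\ell}e_j(x)^2\le C\ell^{2\nu}$.

Suppose $\mu$ has mass $N$ and is carried by at most $N_\ell$ cells of side $\ell$. At most $CN_\ell$ wavelets of scale $\ell$ meet these cells. Hadamard's inequality, followed by Jensen's inequality at each scale, yields
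\begin{equation}\label{eq:info}
\Gamma(\mu)\le\sum_j\log\Big(1+C\int e_j^2d\mu\Big)\le C\sum_\ell N_\ell\log\big(1+N\ell^{2\nu}/N_\ell\big).
\end{equation}
For (a), take $N_\ell=C\ell^{-d}$ and split the sum at $\ell=N^{-1/(2\nu+d)}$.

For (b), let $\mu$ be the counting measure of any $N$ of the samples in question. Removing data increases variances, so $\Gamma(\mu)\ge N\log(1+c_0r^{2\nu})\ge cNr^{2\nu}$. For $\ell<r$ we may take $N_\ell=D(r/\ell)^d$. With $y=Nr^{2\nu}/D$, \eqref{eq:info} becomes
\[
cy\le\sum_{j\ge0}2^{-jq/2}\log\big(1+y2^{j(2\nu+q/2)}\big)+\sum_{j\ge1}2^{jd}\log\big(1+y2^{-j(2\nu+d)}\big).
\]
By dominated convergence the right side is $o(y)$ as $y\to\infty$. Thus $y\le C$. For the last claim take $E=X$, any $r$, and $D$ large enough.
\end{proof}

By (A1), the uniform density $\varphi(\cdot\,|s)$ on $A(s)$ is $L^1$-continuous in $s$, and $\inf_s|A(s)|>0$. Dini's theorem for upper semicontinuous functions also gives
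\begin{equation}\label{eq:layer}
\sup_s\big|\{u:|g(s,u)|\le\theta\}\big|\to0\qquad(\theta\to0).
\end{equation}
Put $UG(s)=\int G(s,u)\varphi(u|s)\,du$, so that $PG(x)=\mathbb E\,UG(F(x,w))$. We also regard $UG$ as a function on $X$. Both $U$ and $P$ preserve fine sequences, because $\varphi$ is uniformly $L^1$-continuous and $F$ is Lipschitz.

\begin{lemma}\label{lem:mart}
Let $(Z_t)$ be an adapted sequence in a bounded subset of $\R^{d'}$, $d'\le d$, with conditional laws $\lambda_t$ given the past. Almost surely, $\frac1n\sum_{t\le n}(G_n(Z_t)-\lambda_t(G_n))\to0$ for all fine $(G_n)$.
\end{lemma}

\begin{proof}
Fix rational $\eps,\delta,b>0$. Consider functions with values in $\delta\mathbb Z\cap[-b,b]$ that are constant on the cubes of a grid of mesh $\eps h_n$. On the bounded set there are $\exp(O(h_n^{-d}))=\exp(o(n))$ of them. Azuma's inequality, a union bound and the Borel--Cantelli lemma give convergence uniformly over this class. Every fine sequence is eventually uniformly approximated, to any accuracy, from one of these countably many classes.
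\end{proof}

Taking $Z_t=s_{t+1}$ shows that, almost surely and under any rule,
\begin{equation}\label{eq:transfer}
\xi_n(UG_n)-\xi_n(PG_n)\to0\qquad\text{for all fine }(G_n).
\end{equation}

\subsection{Proof of Consistency of the Learned Safe Set}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Condition on $s_1$, the disturbances and the learner's random numbers. We use Proposition~2.9 of \cite{bect}: for a continuous GP on a compact set and any sequential design, the posterior mean and covariance almost surely converge uniformly, and the law of the process given all observations is Gaussian with the limiting mean and covariance. Thus $l_t\to l_\infty$ uniformly.

Let $Z$ be the closed set of accumulation points of $(x_t)$. At a point of $Z$, averaging many nearby observations shows that $\sigma^g_\infty=0$. By path continuity, almost surely $l_\infty=m^g_\infty=g$ on all of $Z$. By \eqref{eq:cert}, every point of $Z$ satisfies $l_\infty\ge0$ or lies in the closure of $S_0$. Hence $\liminf g(x_t)\ge0$.

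Let $S_\infty=S_0\cup\{l_\infty>0\}$. Each of its points has a neighborhood that passes the test \eqref{eq:cert} at all large times. Let $s$ be an accumulation point of $(s_t)$ and $(s,u)\in S_\infty$. We claim that $(s,u)\in Z$. For the greedy rule, along times with $s_t\to s$,
\[
\sigma^2_{t-1}(s_t,u)\le2\sigma^2_{t-1}(x_t)\to0 .
\]
By \eqref{eq:lower}, every neighborhood of $(s,u)$ is then sampled infinitely often. For the random rule, apply the conditional Borel--Cantelli lemma to a countable base of neighborhoods.

Since $l_\infty=g$ on $Z$, the nonempty open set $\{u:(s,u)\in S_\infty\}$ is contained in $A(s)$. It is also closed in $A(s)$: a limit point $u\in A(s)$ has $(s,u)\in Z$, and so $l_\infty(s,u)=g(s,u)>0$. By connectedness it equals $A(s)$.

If the first part of (C) failed, there would be infinitely many $t$ with some $u_t'\notin A_t$ and $g(s_t,u'_t)\ge\theta$. An accumulation point of these pairs lies in $S_\infty$ by the previous paragraph. A neighborhood of it eventually passes the test, a contradiction.
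\end{proof}

\subsection{Proofs on the Limiting Design}

Until the proof of Theorem~\ref{thm:design}, fix a greedy run that satisfies (C) and \eqref{eq:transfer}. The arguments are deterministic. We begin by showing that the rule rarely picks from a small set of inputs, however the states are distributed.

\begin{lemma}\label{lem:thin}
Fix $\eps\in(0,1)$ and let $h\in[\eps h_n,h_n]$ be dyadic. Let $E$ be a union of cells of side $h$ with $|\{u:(s,u)\in E\}|\le\eta$ for every $s$. Then $\xi_n(E)\le C_\eps\sqrt\eta+o(1)$, uniformly in $E$.
\end{lemma}

\begin{proof}
By (A1), compactness and (C), there are $b>0$ and $t_0$ such that, for $t\ge t_0$, the set $A_t$ contains a cube of side $b$ and $\eps_t\le\frac12$. Take $n$ so large that $h\le b$.

Call a cell $J\subset\R^p$ of side $r_J\le h$ \emph{full} if $s_t\in J$ for at least $r_J^{-2\nu-q}$ times $t\le n$. Every full cell contains a minimal one. The minimal ones are disjoint, and the thresholds decrease geometrically along the ancestors of each. Therefore
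\begin{equation}\label{eq:full}
\sum_{J\text{ full}}r_J^{-2\nu-q}\le Cn .
\end{equation}

Let $c_0>0$ be small. For $t_0\le t\le n$, let $r(t)$ be the largest dyadic $r\le h$ with $\sigma^2_{t-1}(x_t)>c_0r^{2\nu}$. Suppose $r=r(t)<h$. By \eqref{eq:greedy}, $\sigma^2_{t-1}(s_t,u)\le2c_0(2r)^{2\nu}$ for all $u\in A_t$. There are at least $(b/2r)^q$ disjoint open cubes of side $r$ centered on $\{s_t\}\times A_t$. By \eqref{eq:lower}, each holds at least $(2^{-2\nu-1}/c_0-C_0)r^{-2\nu}$ samples. We fix $c_0$ so that the total is at least $2^pr^{-2\nu-q}$. The states of these samples lie in at most $2^p$ cells of side $r$. So the cell of side $r$ containing $s_t$ is full or adjacent to a full cell of that side.

Now let $J$ be any state cell of side $r\le h$. For dyadic $\ell\in[r,1]$, the set $E\cap(J\times\Pi)$ meets at most
\[
\min\{\eta r^{-q},C\ell^{-q}\}\le C\sqrt\eta\,r^{-q}(r/\ell)^{q/2}
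\]
cells of side $\ell$. By Lemma~\ref{lem:count}(b), at most $C\sqrt\eta\,r^{-2\nu-q}$ times satisfy $x_t\in E$, $s_t\in J$ and $r(t)=r$. For $r=h$ there are at most $Ch^{-p}$ relevant cells, which contribute $C\sqrt\eta\,h^{-2\nu-d}\le C_\eps\sqrt\eta\,n$. For $r<h$ only full cells and their neighbors occur, and \eqref{eq:full} bounds their contribution by $C\sqrt\eta\,n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We first show, for nonnegative fine $(G_n)$, that
\begin{equation}\label{eq:contig}
\xi_n(UG_n)\to0\quad\Longrightarrow\quad\xi_n(G_n)\to0 .
\end{equation}
Given $\delta>0$, choose $\eps$ and dyadic $h\in[\eps h_n,2\eps h_n]$ so that, for large $n$, $G_n$ oscillates by at most $\delta$ on each cell of side $h$. Given $\eta>0$, use \eqref{eq:layer} to choose $\theta$ with $|\{u:|g(s,u)|\le2\theta\}|\le\eta/2$ for all $s$. Let $E_n$ be the union of the cells that meet $\{x\in X:G_n(x)>2\delta,\ g(x)>-\theta\}$.

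For large $n$ we have $G_n>\delta$ and $g>-2\theta$ on $E_n\cap X$. Hence
\[
|\{u:(s_t,u)\in E_n\}|\le UG_n(s_t)/\delta+\eta/2+Ch .
\]
This exceeds $\eta$ for only $o(n)$ times $t\le n$. Remove from $E_n$ the state cells over which its section has volume above $\eta$, and apply Lemma~\ref{lem:thin} to the rest. With (C), this gives $\limsup\xi_n(\{G_n>2\delta\})\le C_\eps\sqrt\eta$. Letting $\eta\to0$ and then $\delta\to0$ proves \eqref{eq:contig}.

Now suppose in addition that $\int_X G_n\,dx\to0$. By (A2), the densities of $P^L(x,\cdot)$ form a compact, hence uniformly integrable, subset of $L^1$. So $\sup_xP^LG_n(x)\to0$. By \eqref{eq:transfer} and \eqref{eq:contig}, $\xi_n(P^{j+1}G_n)\to0$ implies $\xi_n(P^jG_n)\to0$. After $L$ steps we obtain $\xi_n(G_n)\to0$.

If the lemma failed, there would be a subsequence with sets $E_n$ such that $\xi_n(E_n)\ge c$ while the volume of the $h_n$-neighborhood of $E_n$ tends to zero. Put $G_n=(1-\operatorname{dist}(\cdot,E_n)/h_n)_+$ along it, and $G_n=0$ otherwise. This contradicts what we just proved.
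\end{proof}

To compare two cubes, we must separate each from the data outside it. Discarding those data would increase variances, which is the wrong direction for our argument. We decrease the kernel instead.

\begin{lemma}\label{lem:local}
Let $B$ be a cube and $0<\delta<1$. Let $B_\delta$ be the set of points of $B$ within distance $2\delta$ of its complement. There is a continuous kernel $k_B\preceq k$, vanishing outside $B\times B$, whose functional $\Gamma_B$ satisfies
\[
\Gamma(\mu)\le\Gamma_B(\mu)+C\mu(B_\delta)^{1-\beta}+C(\delta^2n)^{1-\beta}+o(n^{1-\beta})
\]
uniformly over measures $\mu$ on $B$ of mass at most $n$. The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Choose a real, even $\psi\in C_c^\infty$, supported in the unit ball, whose Fourier transform has the form $\zeta(|\Lambda\omega|)$. Normalize it so that $\int_0^\infty r^{2\kappa}\zeta(r)^2\,dr/r=a$. The kernel
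\begin{equation}\label{eq:range}
k^\delta(x,x')=\int_0^\delta r^{2\nu-d}\int_{\R^d}\psi\Big(\frac{x-z}r\Big)\psi\Big(\frac{x'-z}r\Big)\,dz\,\frac{dr}r
\end{equation}
has spectral density $\hat k^\delta(\omega)=\int_0^\delta r^{2\kappa}\zeta(r|\Lambda\omega|)^2\,dr/r$. This satisfies
\[
\hat k^\delta\le a\min\{|\Lambda\omega|^{-2\kappa},(C_1\delta)^{2\kappa}\},\qquad \hat k^\delta/\hat k\to1\ \text{ as }|\omega|\to\infty .
\]
Hence $(\hat k^\delta/\hat k)^{1/\kappa}\le1+C_1^2\delta^2$, so $\vartheta k^\delta\preceq k$ for $\vartheta=(1+C_1^2\delta^2)^{-\kappa}$. Comparing spectral densities outside and inside a large ball also gives
\[
k-\vartheta k^\delta\preceq2(1-\vartheta)k+C_\delta k^+,
\]
where $k^+$ is a Mat\'ern kernel of smoothness $\nu+1$. By Lemma~\ref{lem:count}(a) for $k$ and $k^+$, replacing $k$ by $\vartheta k^\delta$ lowers $\Gamma$ by at most $C(\delta^2n)^{1-\beta}+o(n^{1-\beta})$.

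Let $k_B$ be $\vartheta$ times the integral \eqref{eq:range}, with $z$ restricted to points at distance more than $\delta$ from the complement of $B$. Then $k_B\preceq\vartheta k^\delta$ and $k_B$ vanishes outside $B\times B$. It equals $\vartheta k^\delta$ when both arguments lie in $B\setminus B_\delta$. Finally, removing the part of $\mu$ in $B_\delta$ lowers $\Gamma$ by at most $C\mu(B_\delta)^{1-\beta}$, by subadditivity and Lemma~\ref{lem:count}(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Assume $e\ne0$. Cover $K$ by finitely many disjoint cells $B$ of equal side. Take them so small that $B\cap(B+e)=\emptyset$ and that both $\bar B\cap(\St\times\R^q)$ and its translate by $e$ lie in $S^\circ$. Fix one such $B$ and define measures on it by
\[
\mu_n=\sum_{t\le n:\,x_t\in B}\delta_{x_t},\qquad\mu_n'=\sum_{t\le n:\,x_t\in B+e}\delta_{x_t-e},\qquad\bar\mu_n=\tfrac12(\mu_n+\mu_n').
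\]
It suffices to prove $\int G_n\,d(\mu_n-\mu_n')=o(n)$.

\emph{Step 1: averaging gains no information to leading order.} Let $v^B$ denote variances for the kernel $k_B$ of Lemma~\ref{lem:local}. Suppose $x_t\in\{z,z+e\}$ with $z\in B$. Then
\begin{align*}
2\Gamma_B(\bar\mu_t)-2\Gamma_B(\bar\mu_{t-1})
&\le v^B_{\bar\mu_{t-1}}(z)\\
&\le\tfrac12\big(v^B_{\mu_{t-1}}(z)+v^B_{\mu'_{t-1}}(z)\big)\\
&\le\tfrac12\big(\sigma^2_{t-1}(z)+\sigma^2_{t-1}(z+e)\big)\\
&\le(1+o(1))\log\big(1+\sigma^2_{t-1}(x_t)\big).
\end{align*}
The first line uses $2\log(1+v/2)\le v$, and the second is convexity. The third holds because data outside $B$ do not affect $v^B$, $k_B\preceq k$, and $k$ is stationary. For the fourth, $z$ and $z+e$ have the same state $s_t$, and by (C) both inputs are in $A_t$ for large $t$. So \eqref{eq:greedy} applies, and $\sigma^2_{t-1}(x_t)\to0$.

Since removing data increases variances, the last logarithm is at most the increment of $\Gamma(\mu_t)+\Gamma(\mu_t')$ at time $t$. Summing and using Lemma~\ref{lem:count}(a),
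\[
2\Gamma_B(\bar\mu_n)\le\Gamma(\mu_n)+\Gamma(\mu_n')+o(n^{1-\beta}).
\]
Also $\limsup\bar\mu_n(B_\delta)/n\le\Theta(C\delta)$. Apply Lemma~\ref{lem:local} to $\bar\mu_n$, let $n\to\infty$, and then let $\delta\to0$. By Lemma~\ref{lem:spread},
\begin{equation}\label{eq:gap}
\Delta_n:=2\Gamma(\bar\mu_n)-\Gamma(\mu_n)-\Gamma(\mu_n')=o(h_n^{-d}).
\end{equation}

\emph{Step 2: the two measures agree at scale $h_n$.} Put $M=M_{\bar\mu_n}$ and
\[
Y=\tfrac12M^{-1/2}(M_{\mu_n}-M_{\mu_n'})M^{-1/2}.
\]
Then $Y$ has finite rank, and $M_{\mu_n}$ and $M_{\mu'_n}$ equal $M^{1/2}(I\pm Y)M^{1/2}$. Consequently
\[
\Delta_n=-\log\det(I-Y^2)\ge\|Y\|_{\mathrm{HS}}^2 .
\]

Choose $\psi\in C_c^\infty$ with $\sum_{i\in\mathbb Z^d}\psi(\cdot-i)^2=1$. Fix $\eps\in(0,1)$ and let $f_i=\psi(\cdot/(\eps h_n)-i)$. At most $C_\eps h_n^{-d}$ of their supports meet $B$. Call such an index \emph{light} if $\bar\mu_n(\operatorname{supp}f_i)\le Dh_n^{-2\nu}$, and \emph{heavy} otherwise.

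Define $Tc=M^{1/2}\sum_{i\text{ light}}c_if_i$. By \eqref{eq:bumps} and the bounded overlap of the supports, $\|T\|^2\le C_{\eps,D}h_n^{-2\nu}$. The diagonal entries of $T^*YT$ are $\frac12\int f_i^2\,d(\mu_n-\mu_n')$. By the Cauchy--Schwarz inequality and \eqref{eq:gap},
\[
\sum_{i\text{ light}}\Big|\int f_i^2\,d(\mu_n-\mu_n')\Big|\le C_\eps h_n^{-d/2}\|T\|^2\|Y\|_{\mathrm{HS}}=o(h_n^{-d-2\nu})=o(n).
\]
There are at most $Ch_n^{-d}/D$ heavy indices, so the $h_n$-neighborhood of their supports has volume at most $C/D$. The corresponding sum over heavy indices is thus at most $2n\Theta(C/D)+o(n)$. Letting $D\to\infty$ shows that the sum over all indices is $o(n)$.

Finally, approximate $G_n$ on $B\cap X$ by $\sum_iG_n(z_i)f_i^2$, with $z_i\in X\cap\operatorname{supp}f_i$. The approximant integrates to $o(n)$ against $\mu_n-\mu_n'$. Since $(G_n)$ is fine, the uniform error tends to zero as $n\to\infty$ and then $\eps\to0$.
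\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We first prove, for both rules, that
\begin{equation}\label{eq:unif}
\xi_n(G_n)-\xi_n(UG_n)\to0\qquad\text{for all fine }(G_n).
\end{equation}

\emph{Greedy rule.} Let $\chi:\St\times\R^q\to[0,1]$ be continuous with compact support in $S^\circ$, and equal to $1$ at the points of $X$ where $g\ge\theta$ and $\operatorname{dist}(u,\partial\Pi)\ge\theta$. For each $e'\in\R^q$, apply Lemma~\ref{lem:swap} with $e=(0,e')$ to
\[
G_n(s,u)\,\chi(s,u)\,\chi(s,u+e')/|A(s)| .
\]
These functions are uniformly bounded and vanish unless $e'\in[-1,1]^q$. Integrating over $e'$ and using dominated convergence gives
\[
\xi_n\big(G_n\,\chi\,U\chi-\chi\,U(G_n\chi)\big)\to0 .
\]
As $\theta\to0$, \eqref{eq:layer} shows that $U\chi\to1$ uniformly. By (C), all but finitely many samples with $\chi<1$ lie in the compact set where $|g|\le\theta$ or $\operatorname{dist}(u,\partial\Pi)\le\theta$. Its volume tends to zero with $\theta$, so $\limsup_n\xi_n(1-\chi)\to0$ by Lemma~\ref{lem:spread}. This proves \eqref{eq:unif}.

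\emph{Random rule.} On (C), the event $g(x_t)<-\theta$ occurs finitely often. By the conditional Borel--Cantelli lemma, $|\{u\in A_t:g(s_t,u)<-\theta\}|\to0$ for every rational $\theta>0$. With the first part of (C) and \eqref{eq:layer}, it follows that $|A_t\triangle A(s_t)|\to0$. The uniform laws on these two sets therefore approach each other in total variation. Lemma~\ref{lem:mart} with $Z_t=x_t$ gives \eqref{eq:unif}.

\emph{Conclusion.} By \eqref{eq:transfer} and \eqref{eq:unif}, $\xi_n(G_n-PG_n)\to0$ for all fine $(G_n)$. Taking a fixed continuous function shows that every weak limit of $(\xi_n)$ is invariant. So $\xi_n\to\pi$ weakly. Iterating $L$ times and using $\pi=\pi P^L$,
\[
(\xi_n-\pi)(G_n)=(\xi_n-\pi)(P^LG_n)+o(1).
\]
By (A2), the functions $P^LG_n$ are uniformly bounded and equicontinuous. Weak convergence is uniform over such a family, which proves \eqref{eq:fine}.
\end{proof}

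\subsection{Proofs on Variance and Information Gain}

\begin{lemma}\label{lem:curve}
Let $\xi_n$ be any probability measures on a fixed compact set that satisfy \eqref{eq:fine} for a probability density $\pi$. Then $n^\beta v_{n\xi_n}\to c_k\pi^{-\beta}$ in measure on bounded sets, and
\[
n^{\beta-1}\Gamma(n\xi_n)\to\frac{c_k}{1-\beta}\int\pi^{1-\beta}dx .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Write $h=h_n$ and define measures $\mu_n^x$ by $\mu_n^x(\psi)=h^{-d}\int\psi((y-x)/h)\,\xi_n(dy)$. For $\psi\in C_c^1$ and any measurable $b_n$ with $|b_n|\le1$, the functions $y\mapsto h^{-d}\int b_n(x)\psi((y-x)/h)\,dx$ form a fine sequence. By duality, \eqref{eq:fine} and the $L^1$-convergence of mollifications of $\pi$,
\begin{equation}\label{eq:L1}
\int\Big|\mu_n^x(\psi)-\pi(x)\int\psi\Big|\,dx\to0 .
\end{equation}
Every subsequence thus has a further subsequence along which, for almost every $x$, $\mu_n^x$ converges vaguely to $\pi(x)$ times Lebesgue measure. It suffices to argue along such a subsequence.

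Put $\|f\|_h^2=(2\pi)^{-d}a^{-1}\int|\hat f|^2(h^2+|\Lambda\omega|^2)^\kappa d\omega$. For $\tau>0$, substituting $h^\nu f((\cdot-x)/h)$ into the variational formula for $v$ gives
\[
V_n^x(z):=n^\beta v_{\tau n\xi_n}(x+hz)=\sup_f\frac{f(z)^2}{\|f\|_h^2+\tau\mu_n^x(f^2)} .
\]

\emph{Step 2: the local limit.} Fix an $x$ with vague convergence and let $\lambda=\tau\pi(x)$. We claim that $V_n^x(z_n)\to c_k\lambda^{-\beta}$ whenever $z_n\to z$. For $\lambda>0$, the Cauchy--Schwarz inequality in frequency space and a change of scale give
\begin{equation}\label{eq:flat}
\sup_{f\in H^\kappa}\frac{f(z)^2}{\|f\|_0^2+\lambda\int f^2}=(2\pi)^{-d}\int\frac{d\omega}{|\Lambda\omega|^{2\kappa}/a+\lambda}=c_k\lambda^{-\beta}.
\end{equation}
By monotonicity the supremum is infinite for $\lambda=0$. Testing with $f\in C_c^\infty$, which is dense in $H^\kappa$, proves the lower bound in both cases.

For the upper bound let $\lambda>0$. Take maximizers $f_n$ normalized by $\|f_n\|_h^2+\tau\mu_n^x(f_n^2)=1$. With $N=\lfloor\nu\rfloor$, write $f_n=p_n+r_n$, where $p_n$ is a polynomial of degree at most $N$ and
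\[
r_n(y)=(2\pi)^{-d}\int\Big[e^{i\omega\cdot y}-\mathbf 1_{|\omega|\le1}\sum_{j\le N}\frac{(i\omega\cdot y)^j}{j!}\Big]\hat f_n(\omega)\,d\omega .
\]
Since $N+1>\nu>0$, the bracket divided by $|\omega|^\kappa$ lies in $L^2(d\omega)$. It is continuous in $y$ in that space, with norm at most $C(1+|y|)^{N+1}$. So the $r_n$ are locally equicontinuous and obey a common polynomial bound.

For a fixed bump $\psi\ge0$, it follows that $\mu_n^x(\psi p_n^2)$ is bounded. These quadratic forms on polynomials converge to a positive definite form, so the coefficients of $p_n$ are bounded. Any subsequence of $(f_n)$ therefore has a further subsequence converging to some $f$, locally uniformly and as tempered distributions. Vague convergence gives $\lambda\int f^2\le\liminf\tau\mu_n^x(f_n^2)$, so $f\in L^2$. Testing $\hat f_n$ against $C_c^\infty(\R^d\setminus\{0\})$ gives $\|f\|_0^2\le\liminf\|f_n\|_h^2$. By \eqref{eq:flat}, $V_n^x(z_n)=f_n(z_n)^2\to f(z)^2\le c_k\lambda^{-\beta}$.

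This proves the claim. The case $\tau=1$, $z_n=0$ is the statement about the variance.

\emph{Step 3: information.} We have
\[
n^{\beta-1}\Gamma(n\xi_n)=\int_0^1n^\beta\,\xi_n(v_{\tau n\xi_n})\,d\tau .
\]
For any measure $\xi'\le\xi_n$ of mass $\eta$, Lemma~\ref{lem:count}(a) yields
\begin{equation}\label{eq:ui}
n^\beta\xi'(v_{\tau n\xi_n})\le n^\beta\xi'(v_{\tau n\xi'})\le n^{\beta-1}\tau^{-1}\Gamma(\tau n\xi')\le C\tau^{-\beta}\eta^{1-\beta}.
\end{equation}
Fix $\tau$ and a bump $\psi\ge0$ with integral one. Then $n^\beta\xi_n(v_{\tau n\xi_n})=\int W_n\,dx$, where $W_n(x)=\mu_n^x(\psi V_n^x)$. By Step 2, $W_n\to c_k\tau^{-\beta}\pi^{1-\beta}$ almost everywhere on $\{\pi>0\}$.

For a measurable set $E$, the integral $\int_EW_n\,dx$ is the left side of \eqref{eq:ui} for a measure $\xi'\le\xi_n$ of mass $\int_E\mu_n^x(\psi)\,dx$. This mass tends to $\pi(E)$ by \eqref{eq:L1}. By Egorov's theorem, we may choose $E\supset\{\pi=0\}$ with $\pi(E)$ arbitrarily small and uniform convergence outside $E$. Hence $\int W_n\,dx\to c_k\tau^{-\beta}\int\pi^{1-\beta}dx$. Integrating over $\tau$, with \eqref{eq:ui} as the dominating bound, finishes the proof.
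\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Parts (i) and (ii) follow from Theorem~\ref{thm:design} and Lemma~\ref{lem:curve}. For (iii) we show that
\[
2n^{\beta-1}\gamma_n\to\frac{c_k}{1-\beta}|S|^\beta .
\]
Independent uniform points in $S$ give the lower bound, by Lemmas~\ref{lem:mart} and~\ref{lem:curve}.

For the upper bound, take any designs $\xi_n$ in $S$ and pass to a subsequence with weak limit $\xi$. Let $\psi$ be a smooth probability density supported in a ball of radius $\delta$ about the origin. Concavity and stationarity give $\Gamma(n\xi_n)\le\Gamma(n\,\xi_n*\psi)$. Also $\xi_n*\psi\to\xi*\psi$ in $L^1$, so Lemma~\ref{lem:curve} applies to these measures. By H\"older's inequality, $\int(\xi*\psi)^{1-\beta}$ is at most the $\beta$-th power of the volume of the $\delta$-neighborhood of $S$. By (A1), that volume tends to $|S|$ as $\delta\to0$.

The last statement in (iii) is the equality case of H\"older's inequality.
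\end{proof}

\subsection{Proof for the Rate-Limited Actuator}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Condition (A1) holds with $g(s,u)=\min\{r-(u-s),\,2r+(u-s)\}$, and $r\le|A(s)|\le3r$. The transition density of the state is bounded below on $\{|u-s|<r\}$, so Doeblin's condition holds after finitely many steps. With Example~\ref{ex:nx}, this gives (A2).

\emph{The greedy limit.} Let $m$ be the stationary density of the state under random excitation, and put $V(s)=e^{s/r}$. For $s\ge2r$, the expected next value of $V$ is at most $\frac13(e-e^{-2})V(s)\le0.861\,V(s)$, since truncation at $1$ only lowers it. For $s<2r$ it is at most $e^3$. Stationarity gives $\int Vm\le e^3/0.139<145$. A state $s$ can only be entered from states above $s-r$. By Markov's inequality, $m(s)\le145\,r^{-1}e^{1-s/r}$, and so on $S$
\[
\pi(s,u)=\frac{m(s)}{|A(s)|}\le400\,r^{-2}e^{-s/r}.
\]

\emph{A better policy.} For $0<v<w<1$ with $w-v<2r$, the cycle $w\to v\to\frac{v+w}2\to w$ is safe. Integrate its three transitions against $dv\,dw$. The result is a measure on $S$ with equal marginals, mass at most $6r$, and density
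\[
\mathbf 1_{\{-2r<u-s<0\}}+2\cdot\mathbf 1_{\{0<u-s<r\}}\big(\mathbf 1_{\{2u-s<1\}}+\mathbf 1_{\{2s-u>0\}}\big).
\]
If both indicators in the bracket vanished, then $3(u-s)\ge1$, contradicting $u-s<r\le1/3$. The normalized density $\rho$ therefore satisfies $\rho\ge1/(6r)$ almost everywhere on $S$.

Let the policy draw $u_t$ from $\varphi(u|s_t)\propto\rho(s_t,u)$. This density is $L^1$-continuous in the state. The resulting chain has invariant law $\rho$ and satisfies (A2) as above. With $U$ and $P$ defined from this $\varphi$, Lemma~\ref{lem:mart} gives \eqref{eq:transfer} and \eqref{eq:unif}. The concluding step in the proof of Theorem~\ref{thm:design} then gives \eqref{eq:fine} with $\rho$ in place of $\pi$.

\emph{Comparison.} By Lemma~\ref{lem:curve}, the variance ratio converges in measure to $R^\beta$ with $R=\rho/\pi\ge re^{s/r}/2400$. Moreover,
\[
\int\pi^{1-\beta}\le3r\,(400r^{-2})^{1-\beta}\frac r{1-\beta},\qquad\int\rho^{1-\beta}\ge r\,(6r)^{\beta-1}.
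\]
The quotient of these integrals is $\lim I_n/\tilde I_n$, which is thus at most $C_\beta r^\beta$.
\end{proof}

\end{document}
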